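\documentclass[preprint,1p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\fetch}{\operatorname{fetch}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\move}{\operatorname{move}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\vc}{\operatorname{vc}}
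\newcommand{\HomNC}{\textnormal{\textsc{HomNC}}}

\begin{document}

\begin{frontmatter}

\title{Online Homogeneous Network Caching has a Logarithmic Randomized Competitive Ratio for Every Fixed Number of Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In network caching, each user reaches some of $C$ caches, and a request is a hit if one of them stores the requested content. Pint\'er and Stangl proved that, for unit-size contents, finding an optimal static placement is fixed-parameter tractable in $C$. We study the online problem with unit-size contents, unit fetch costs and an oblivious adversary. When every request must be a hit, the best known randomized competitive ratio for general networks is $O(k\log k)$, where $k$ is the total capacity. We obtain the ratio $(2C)^{O(C)}\log(2K)$ for every network, where $K$ is the largest capacity, without enlarging any cache. For fixed $C$ this is optimal up to a constant factor. When misses are allowed and cost at most one unit per content and step, our algorithm pays at most $1+\eps$ times the miss cost of any offline schedule, plus $O_{C,\eps}(\log(2K))$ times its number of fetches, plus a term independent of the demands. The running time is fixed-parameter tractable in $C$. The main tool is an online rounding procedure for multiple-choice integer programs with few linking constraints and small coefficients. It satisfies the constraints exactly, and its loss does not depend on the number of bricks.
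\end{abstract}

\end{frontmatter}

\section{Introduction}

A content-delivery or wireless network keeps copies of popular contents in several caches whose service areas overlap. The usual model is a bipartite graph that joins each user to the caches it can reach \cite{femto}. Overlap makes placement a joint decision, because the value of a copy in one cache depends on what the other caches hold. Demand also changes over time, so a placement has to be revised, and every revision generates traffic of its own.

This paper concerns the homogeneous problem \HomNC{}, in which all contents have the same size. Its static form asks for the best placement for a known demand. Ganian, Mc Inerney and Tsigkari conjectured that it is W[1]-hard parameterized by the number $C$ of caches \cite{ganian}. Pint\'er and Stangl showed that it is fixed-parameter tractable \cite{pinter}. In their formulation each content selects a subset of the caches, and only $C$ capacity constraints link these selections. We ask whether this structure also helps when the demand is unknown. Can a few large, arbitrarily overlapping caches be managed online almost as well as a single cache?

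For one cache of size $k$ the optimal competitive ratios are $k$ for deterministic and $\Theta(\log k)$ for randomized algorithms \cite{sleator,fiat}. We call the version for a network, in which each request must be served by a cache adjacent to its user, \emph{network paging}. Chrobak et al.\ studied it as paging with heterogeneous cache slots \cite{chrobak}. With total capacity $k$ and $U$ users they obtained the deterministic ratio $k^2U$ and the randomized ratio $O(k^2\log k)$. Hwang recently lowered the latter to $(k+1)\ln(2k)$ \cite{hwang}. Much better ratios are known under structural assumptions: $O(h^2\log k)$ if the user neighborhoods form a laminar family of height $h$ \cite{chrobak}, and $O(\log^2k)$ if each content is always requested with the same neighborhood \cite{restricted}. Work on online learning in general networks, such as \cite{leadcache}, bounds the regret against one fixed placement. To our knowledge, no ratio sublinear in the capacity was known for general networks with a fixed number of caches.

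We prove a logarithmic bound for all networks, in a model that also allows misses. In each step the algorithm chooses a placement and then learns the demand. A sequence $A$ of placements, called a schedule, pays $\miss(A)$ for unserved demand and $\fetch(A)$ for loading contents from the catalog $\Scal$. Every fetch costs one unit, and the demand for a content in one step is at most one unit. Let $K$ be the largest capacity.

\begin{theorem}[Main theorem]\label{thm:main}
For every $\eps\in(0,1]$, online \HomNC{} has a randomized algorithm whose schedule $A$ satisfies
\[
 \Ex\bigl[\miss(A)+\fetch(A)\bigr]\le(1+\eps)\miss(B)
 +\frac{(2C)^{O(C)}\log(2K/\eps)}{\eps^2}\bigl(\fetch(B)+|\Scal|\bigr)
\]
for every demand sequence fixed in advance and every schedule $B$ with the same capacities. Its total running time is $f(C)(|I|/\eps)^{O(1)}$ for a computable function $f$, where $|I|$ is the encoding length of the network, the catalog and the demands.
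\end{theorem}

The coefficient of $\miss(B)$ does not depend on the network. For a single cache, guarantees of this type are known as finely competitive paging \cite{finely,bbn10}.

The proof separates learning from moving. A multiplicative-weights rule maintains an upper bound on the probability with which each content may use each subset of caches. Some distribution over feasible placements always respects these bounds, but it may change completely from one step to the next. We show that the bounds can nevertheless be respected, up to a factor close to $1$, with few fetches. The central step expresses a mixture of placements as an average of nearby fractional placements in which every subset of caches is used by an integral number of contents. Such fractional placements can be rounded online with exact marginals. The argument applies to all multiple-choice integer programs with few linking constraints and small coefficients (Theorem~\ref{thm:block}).

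The standard route to a logarithmic ratio is to solve a linear relaxation online and round it \cite{bbn12}. Here the relaxation can be misleading. Take four caches of capacity one and a user for each pair of caches. Suitable requests force one content to occupy $\{1,2\}$ or $\{3,4\}$, and a second to occupy $\{1,3\}$ or $\{2,4\}$. Using each of these pairs with weight $1/2$ serves the requests forever, whereas every integral schedule must keep fetching. General methods for chasing packing and covering constraints allow the packing constraints to be violated \cite{chasing}. Solving the exact program of \cite{pinter} in every step preserves feasibility, but does not by itself relate the number of fetches to the offline optimum.

Several ingredients come from earlier work. The weight update follows online paging and expert tracking \cite{bbn12,herbster}, and keeping a solution inside a slowly changing object resembles the stabilizers of \cite{chasing}. Short exchanges are obtained from the Steinitz lemma as in \cite{ew,ehk}. Bounds of that kind have been used to limit online migration in scheduling and clustering \cite{sanders,clustering}. Our contribution is the rounding procedure, which controls movement and marginal probabilities at the same time.

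For a fixed number of caches, we can then determine the order of both optimal ratios.

\begin{corollary}\label{cor:paging}
Network paging with unit-size contents and unit fetch costs has randomized competitive ratio at most $(2C)^{O(C)}\log(2K)$ and deterministic competitive ratio at most $(2C)^{O(C)}K$. For fixed $C$, on every network without isolated vertices whose catalog is larger than its total capacity, the optimal ratios are $\Theta(\log(2K))$ and $\Theta(K)$.
\end{corollary}

These bounds improve on the earlier ones when the capacities are large in terms of $C$. Some dependence on $C$ is necessary: already for $K=1$, there are networks with randomized ratio $\Omega(C)$ and deterministic ratio $\Omega(2^C/\sqrt C)$ \cite[Theorems~3.2 and~3.3]{chrobak}. We do not determine the optimal dependence.

Section~\ref{sec:definitions} defines the models and states the external tools. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:consequences} derives Corollary~\ref{cor:paging}, treats other parameters, and shows that the logarithmic bound fails for arbitrary cache-dependent fetch costs. Section~\ref{sec:conclusion} lists open questions.

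\section{Definitions}\label{sec:definitions}

A network is a bipartite graph $G$ between a set $\Ccal$ of $C$ caches and a set $\Ucal$ of $U$ users. We assume that $G$ has no isolated vertices, and write $N(u)$ for the caches adjacent to $u$. The catalog $\Scal$ is finite, and each cache has an integer capacity with $1\le\kappa(c)\le|\Scal|$. Put
\[
 K=\max_{c\in\Ccal}\kappa(c),\qquad k=\sum_{c\in\Ccal}\kappa(c)\le CK.
\]
An \emph{allocation} gives each cache $c$ a set of at most $\kappa(c)$ contents. It \emph{serves} the pair $(u,s)$ if some cache in $N(u)$ holds $s$. A \emph{schedule} is a sequence $A=(A_1,\dots,A_T)$ of allocations, preceded by the empty allocation $A_0$.

In \emph{online \HomNC{}}, the algorithm chooses $A_t$ and then receives demands $\alpha^t_{u,s}\in\Q_{\ge0}$ with $\sum_u\alpha^t_{u,s}\le1$ for every $s$. Its costs are
\[
 \miss(A)=\sum_{t}\ \sum_{(u,s)\text{ not served by }A_t}\alpha^t_{u,s},
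 \qquad
 \fetch(A)=\sum_t\sum_{c\in\Ccal}|A_t(c)\setminus A_{t-1}(c)|.
\]
In \emph{network paging}, the algorithm first receives a pair $(u_t,s_t)$, must then choose an allocation $A_t$ that serves it, and pays $\fetch(A)$. An algorithm is \emph{$\rho$-competitive} if its expected cost is at most $\rho$ times the offline optimum plus a constant. The constant may depend on the network and the catalog, but not on the input sequence. The adversary is always oblivious, meaning that the sequence is fixed before any random choice is made.

A \emph{block system} has a finite set $E$ of \emph{options}, partitioned into $n\ge1$ \emph{bricks}, and a right-hand side $b\in\Z^r$. Each option $e$ has a \emph{load} $a_e\in\Z^r$ with $\|a_e\|_\infty\le\Delta$, where $\Delta\ge1$ is an integer. A \emph{fractional solution} is a vector $x\in\R_{\ge0}^E$ that sums to $1$ on each brick and satisfies
\[
 \sum_{e\in E}x_ea_e=b.
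\]
Let $X$ be the set of integral solutions, which we assume to be nonempty. A point of $X$ selects one option in each brick. We put $d(x,y)=\frac12\|x-y\|_1$, so that on $X$ the distance counts the bricks in which two points differ.

In the online problem for a block system, the algorithm chooses $x_t\in X$ and then receives a rational vector $\ell_t\in[0,1]^E$. We write
\[
 \loss(x)=\sum_{t=1}^T\ell_t\cdot x_t,\qquad \move(x)=\sum_{t=2}^Td(x_{t-1},x_t).
\]
Inequalities between vectors, absolute values $|x|$, positive parts $x^+$ and products $x\circ y$ are taken coordinatewise. The symbol $\chi$ denotes characteristic vectors.

The \emph{caching system} of a network is the pattern formulation of \cite{pinter}, with the slack written in unary. It has $r=C$, $\Delta=1$ and $b=\kappa$. Content $s$ has a brick with an option $(s,P)$ of load $\chi_P$ for each $P\subseteq\Ccal$. This option stores $s$ in exactly the caches of $P$. Cache $c$ has $\kappa(c)$ \emph{slack bricks}, each with one option of load $0$ and one of load $\chi_c$. Every point of $X$ describes an allocation, and every allocation arises in this way. In a caching system, slack options always have loss zero.

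The main proof uses two external results. The first is the Steinitz lemma.

\begin{theorem}[\cite{steinitz}]\label{thm:steinitz}
For any norm on $\R^r$, a finite family of vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $r$.
\end{theorem}

The second is needed only for the running time.

\begin{theorem}[\cite{hemmecke,gls}]\label{thm:lp}
Given a block system and a rational vector $v\ge0$, an optimal vertex of the first program in
\begin{equation}\label{eq:lp}
 \min\{q\cdot v: q\ge0,\ q\cdot y\ge1\ \ \forall y\in X\}
 =\max\Bigl\{\sum_{y\in X}\lambda_y:\lambda\ge0,\ \sum_{y\in X}\lambda_yy\le v\Bigr\}
\end{equation}
and an optimal solution of the second with at most $|E|$ nonzero entries can be computed in time $f(r,\Delta)$ times a polynomial in the encoding length.
\end{theorem}

The equality is linear programming duality. Separation for the first program is linear optimization over $X$. After keeping the cheapest option of each load in each brick, and giving absent loads the upper bound zero, this is an $n$-fold integer program whose blocks depend only on $r$ and $\Delta$. It is therefore fixed-parameter tractable \cite{hemmecke}, exactly as in \cite{pinter}. The ellipsoid method then yields both solutions \cite[Chapter~6]{gls}.

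\section{The main theorem: a logarithmic ratio for few caches}\label{sec:main}

We prove the following more general statement.

\begin{theorem}\label{thm:block}
For every block system and every $\eps\in(0,1]$ there is a randomized online algorithm such that, for every loss sequence fixed in advance and all $y_1,\dots,y_T\in X$,
\[
 \Ex\bigl[\loss(x)+\move(x)\bigr]\le(1+\eps)\loss(y)
 +\frac{(2r\Delta)^{O(r)}}{\eps^2}\bigl(\log(2\nu/\eps)\move(y)+|E|\bigr).
\]
Here $\nu=|E|$ in general, and one may take $\nu=2^{C+1}k$ for a caching system. The total running time is $f(r,\Delta)(|I|/\eps)^{O(1)}$, where $|I|$ is the encoding length of the system and the losses.
\end{theorem}

Let $m\le(2\Delta+1)^r$ be the number of distinct loads. Throughout the section we use
\begin{gather*}
 \Gamma=(4r\Delta+1)^r,\qquad R=6\Delta\Gamma(m^2+2),\qquad F=10mR^2,\\
 \theta=\frac1{\lceil20/\eps\rceil},\qquad \eta=\frac{\theta^2}{F},\qquad
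 \delta=\frac{\theta^2}{\nu},\qquad L=\frac{|E|}{\theta}.
\end{gather*}
Thus $F=(2r\Delta)^{O(r)}$, and $L$ is an integer with $L\ge|E|$.

The \emph{profile} $\pr(x)$ of a vector $x\in\R^E$ has one entry for each load $a$, namely $\pr(x)_a=\sum_{e:a_e=a}x_e$. Let $Q$ be the set of fractional solutions with entries in $\frac1L\Z$, and let $Z$ be the set of points of $Q$ with integral profile. Then $X\subseteq Z\subseteq Q$. A \emph{shift} is a vector $g\in\frac1L\Z^E$ that sums to zero on each brick, has integral profile, and satisfies $\sum_eg_ea_e=0$. Adding or subtracting a shift keeps a point in $Z$, provided that the result is nonnegative.

We begin with standard consequences of the Steinitz lemma \cite{ew,ehk}.

\begin{lemma}\label{lem:zero}
Consider a finite family of vectors in $\Z^r$, each of maximum norm at most $2\Delta$, with sum $\sigma$. If $\sigma=0$, the family splits into zero-sum groups of size at most $\Gamma$. In general, one can delete at most $\Gamma\|\sigma\|_\infty$ members so that the rest has sum zero.
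\end{lemma}

\begin{proof}
If $\sigma=0$, Theorem~\ref{thm:steinitz} gives an order in which the partial sums take at most $\Gamma$ values. If there are more than $\Gamma$ members, two nonempty prefixes have the same sum. Their difference is a proper nonempty zero-sum subfamily, and induction applies. For general $\sigma$, add $\|\sigma\|_\infty$ vectors from $\{-1,0,1\}^r$ with sum $-\sigma$. Split the enlarged family, and delete the groups that contain an added vector.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $x,y\in X$ and fix a brick. There is a point $x'\in X$ with $d(x,x')\le\Gamma$ that agrees with $y$ on this brick, and with $x$ or $y$ on every other brick.
\end{lemma}

\begin{proof}
For each brick, take the load selected by $y$ minus the load selected by $x$. These vectors sum to zero. Split them by Lemma~\ref{lem:zero}, and switch from $x$ to $y$ on the group that contains the fixed brick.
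\end{proof}

The next lemma approximates the difference of two fractional solutions by a shift, while leaving a prescribed margin in each coordinate. The error does not depend on the distance between the solutions.

\begin{lemma}\label{lem:shift}
Let $x,y\in Q$, $w=y-x$ and $p\in\R_{\ge0}^E$. There is a shift $g$ with
\[
 \|w-g\|_1\le R\max\{1,\|p\|_1\}
\]
such that, whenever $g_e\ne0$, the entry $g_e$ has the sign of $w_e$ and $|g_e|\le|w_e|-p_e$.
\end{lemma}

\begin{proof}
Write the integer vector $Lw$ as a sum of \emph{moves} $\chi_{e'}-\chi_e$, where $e$ and $e'$ lie in the same brick and $w_e<0<w_{e'}$. Option $e$ occurs in exactly $L|w_e|$ moves. For each $e$, mark $\lceil Lp_e\rceil$ of these moves, or all of them if there are fewer. Discard the marked moves. There are at most $L\|p\|_1+|E|\le L(\|p\|_1+1)$ of them.

Classify the remaining moves by the pair $(a_e,a_{e'})$. Divide each class into \emph{bundles} of exactly $L$ moves, and discard the fewer than $L$ moves left over. In total at most $L\beta$ moves have been discarded, where $\beta=\|p\|_1+1+m^2$.

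The sum of a bundle, divided by $L$, has integral profile and total load $a_{e'}-a_e$. All moves together have total load zero. Hence these integer loads of the bundles add up to a vector of maximum norm at most $2\Delta\beta$. By Lemma~\ref{lem:zero}, we can make the sum zero by discarding at most $2\Delta\Gamma\beta$ bundles. Let $g$ be the sum of the surviving moves, divided by $L$. It is a shift, and the marking guarantees the condition on its entries. Finally,
\[
 \|w-g\|_1\le2\beta+4\Delta\Gamma\beta\le6\Delta\Gamma\beta\le R\max\{1,\|p\|_1\}.\qedhere
\]
\end{proof}

A \emph{list} is a sequence of $L$ points of $X$. Its members may be far from their average. They can, however, be replaced by points of $Z$ that are all close to it.

\begin{lemma}\label{lem:concentrate}
The average $\bar y$ of a list is also the average of points $z^1,\dots,z^L\in Z$ with $\|z^i-\bar y\|_1\le R$ for all $i$.
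\end{lemma}

\begin{proof}
Initially let the $z^i$ be the members of the list. Suppose that $w=z^j-z^i$ has $\|w\|_1>R$. Apply Lemma~\ref{lem:shift} with $p=\one/L$, for which $\|p\|_1\le1$. The resulting shift $g$ is nonzero. Replace $z^i$ and $z^j$ by $z^i+g$ and $z^j-g$. The new points lie coordinatewise between the old ones, so they belong to $Z$, and the average is unchanged. The sum of the squared Euclidean norms decreases by
\[
 2\sum_eg_e(w_e-g_e)\ge 2/L^2,
\]
since every term with $g_e\ne0$ is at least $1/L^2$. This sum starts at $Ln$. Hence, after at most $L^3n$ replacements, any two of the points are within $\ell_1$-distance $R$. Each is then within $R$ of the average.
\end{proof}

We now come to the key step. If a point almost respects an upper bound $h$, and some mixture of integral solutions respects it, then a nearby random point of $Z$ respects it in expectation.

\begin{lemma}\label{lem:anchor}
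Let $\xi\in Z$ and $h\in\R_{\ge0}^E$, and put $\gamma=\|(\xi-h)^+\|_1$. Given a list with average $\bar y\le h$, one can draw a random point $\xi'\in Z$ with $\Ex\,\xi'\le h$ such that, for every outcome,
\[
 \|(\xi'-h)^+\|_1\le R
 \qquad\text{and}\qquad
 d(\xi,\xi')\le R(R+\gamma).
\]
\end{lemma}

\begin{proof}
Choose $z$ uniformly among the points $z^1,\dots,z^L$ of Lemma~\ref{lem:concentrate}. Apply Lemma~\ref{lem:shift} with
\[
 w=\bar y-\xi,\qquad p=|z-\bar y|+(\xi-h)^+,
\]
and put $\xi'=z-g$. If $g_e>0$, then $g_e\le\bar y_e-\xi_e-p_e\le\bar y_e-|z_e-\bar y_e|\le z_e$. Thus $\xi'\ge0$, and $\xi'\in Z$.

We claim that $\bar y-g\le h$. This is clear where $g_e\ge0$. Where $g_e<0$, we have $-g_e\le\xi_e-\bar y_e-p_e$, and so $\bar y_e-g_e\le\xi_e-(\xi_e-h_e)^+\le h_e$. Consequently
\[
 \xi'\le h+(z-\bar y).
\]
Since $\Ex z=\bar y$ and $\|z-\bar y\|_1\le R$, the first two assertions follow. For the last one, note that $\|p\|_1\le R+\gamma$ and $\xi'-\xi=(z-\bar y)+(w-g)$. Hence $\|\xi'-\xi\|_1\le R+R(R+\gamma)\le2R(R+\gamma)$.
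\end{proof}

A list \emph{represents} $\xi\in Z$ if its average is $\xi$ and all its members have profile $\pr(\xi)$. The following lemma extends the rebalancing argument used for a single cache \cite{finely,bbn12}.

\begin{lemma}\label{lem:follow}
Let $\xi,\xi'\in Z$. A list representing $\xi$ can be turned into a list representing $\xi'$ so that its members move by at most $4m\,d(\xi,\xi')$ on average.
\end{lemma}

\begin{proof}
Let $x^1,\dots,x^L$ be the list, and put $D=L\,d(\xi,\xi')$. Working brick by brick, change $D$ selections so that the average becomes $\xi'$. Each member still selects one option per brick, but may now violate the linking constraints. Let $\pi=\pr(\xi')$. The \emph{error} $\sum_i\|\pr(x^i)-\pi\|_1$ was at most $2D$ before these changes, so it is now at most $4D$.

Suppose that the error is positive. The profiles average to $\pi$, so there are $i,j$ and a load $a$ with $\pr(x^i)_a>\pi_a>\pr(x^j)_a$. Form a directed multigraph on the loads, with one arc per brick, from the load selected by $x^i$ to the load selected by $x^j$. Outdegree minus indegree is given by $\pr(x^i)-\pr(x^j)$, and is positive at $a$. No arc leaves the set of vertices reachable from $a$, so this set contains a load $a'$ with $\pr(x^i)_{a'}<\pr(x^j)_{a'}$.

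Take a path from $a$ to $a'$ with at most $m-1$ arcs, and swap the selections of $x^i$ and $x^j$ in its bricks. The average stays $\xi'$. The profile of $x^i$ changes by $\chi_{a'}-\chi_a$, and that of $x^j$ by the opposite vector. Since $\pi$ is integral, the error in coordinate $a$ drops by $2$. In coordinate $a'$ the smaller of two integers rises by one and the larger falls by one, which does not increase the error.

The error vanishes after at most $2D$ such swaps. At most $D+4(m-1)D\le4mD$ selections have changed. Every member now has profile $\pi$, hence total load $b$, and therefore lies in $X$.
\end{proof}

An \emph{envelope} is a deterministic online rule that, before seeing $\ell_t$, outputs a vector $h_t\in\R_{\ge0}^E$ and a list $Y_t$ with average $\bar y_t$, such that
\begin{equation}\label{eq:envelope}
 \bar y_t\le h_t
 \qquad\text{and}\qquad
 h_{t+1}\ge(\one-\eta\ell_t)\circ h_t .
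\end{equation}
Its \emph{cost} is $H=\sum_t\ell_t\cdot h_t$. Consecutive lists need not be related in any way.

\begin{lemma}[Online rounding]\label{lem:round}
Given an envelope, one can choose $x_t\in X$ online so that
\[
 \Ex\,x_t\le \mathrm e^{\theta}h_t\quad\text{for all }t,
 \qquad
 \Ex\move(x)\le F(1+\eta H/\theta).
\]
\end{lemma}

\begin{proof}
Divide time into phases. A phase ends with the first step at which the sum of $\eta\ell_t\cdot h_t$ over the phase reaches $\theta$, or with the end of the input. Let $\tau_j$ be the first step of phase $j$, and let $D_j$ be this sum over the whole phase. The phases are deterministic, there are at most $1+\eta H/\theta$ of them, and $\sum_jD_j=\eta H$.

\emph{Between phases.} Take any $\xi_0\in X$, represented by $L$ copies of itself. At the start of phase $j$, apply Lemma~\ref{lem:anchor} to $\xi_{j-1}$, $h_{\tau_j}$ and $Y_{\tau_j}$ to obtain $\xi_j$. Update the representing list by Lemma~\ref{lem:follow}. Let $x_{\tau_j}$ be its $i$th member, where the index $i$ is drawn uniformly once, at the beginning. The representing lists are constructed independently of $i$. Therefore $\Ex\,x_{\tau_j}=\Ex\,\xi_j\le h_{\tau_j}$.

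By \eqref{eq:envelope} we have $\|(h_{\tau_j}-h_{\tau_{j+1}})^+\|_1\le D_j$, and hence $\|(\xi_j-h_{\tau_{j+1}})^+\|_1\le R+D_j$. Lemmas~\ref{lem:anchor} and~\ref{lem:follow} now give
\begin{equation}\label{eq:between}
 \Ex\,d(x_{\tau_j},x_{\tau_{j+1}})\le4mR(2R+D_j).
\end{equation}

\emph{Within a phase.} Suppose that step $t$ is not the last of its phase. Each option $e$ selected by $x_t$ \emph{expires} independently with probability $\eta\ell_{t,e}$. If none expires, put $x_{t+1}=x_t$. Otherwise draw a fresh uniform member $y$ of $Y_{t+1}$. Apply Lemma~\ref{lem:repair} with this same $y$ to each brick with an expired option in turn, and call the result $x_{t+1}$.

Every option of $x_{t+1}$ is an unexpired option of $x_t$ or an option of $y$. The expected number of expirations is $\eta\ell_t\cdot\Ex\,x_t$, and this also bounds the probability that $y$ is drawn. Thus
\[
 \Ex\,x_{t+1}\le(\one-\eta\ell_t)\circ\Ex\,x_t+(\eta\ell_t\cdot\Ex\,x_t)\,\bar y_{t+1}.
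\]
If $\Ex\,x_t\le\mu h_t$, then \eqref{eq:envelope} yields $\Ex\,x_{t+1}\le\mu(1+\eta\ell_t\cdot h_t)h_{t+1}$. The numbers $\eta\ell_t\cdot h_t$ sum to less than $\theta$ over the steps of a phase before its last one. Starting from $\mu=1$, we obtain $\Ex\,x_t\le\mathrm e^\theta h_t$ throughout the phase.

It follows that a phase has at most $\theta\mathrm e^\theta\le1$ expirations in expectation, so its expected internal movement is at most $\Gamma$. The expected distance of its last point from $x_{\tau_j}$ is then also at most $\Gamma$. Together with \eqref{eq:between} and the triangle inequality, this gives
\[
 \Ex\move(x)\le(2\Gamma+8mR^2)(1+\eta H/\theta)+4mR\,\eta H\le F(1+\eta H/\theta).\qedhere
\]
\end{proof}

It remains to construct an envelope of small cost.

\begin{lemma}\label{lem:envelope}
There is an envelope whose cost satisfies, for all $y_1,\dots,y_T\in X$,
\[
 H\le\mathrm e^{8\theta}\loss(y)+\frac4\eta\bigl(\ln(2/\delta)\move(y)+|E|\bigr).
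\]
\end{lemma}

\begin{proof}
We maintain weights $v\in[\delta,2]^E$, initially $v=\one$. At the start of step $t$, repeat the following \emph{raise} as long as the value of \eqref{eq:lp} is less than $1$. An optimal vertex $q$ of the first program satisfies
\begin{equation}\label{eq:cut}
 q\cdot v<q\cdot y\qquad\text{for all }y\in X.
\end{equation}
Set $q_e=0$ wherever $v_e\ge1$. This preserves \eqref{eq:cut}, since $y_e\le1$, and so $q$ remains nonzero. Scale $q$ to have $\|q\|_\infty=\theta$, and replace $v$ by $(\one+q)\circ v$. Each raise multiplies some weight below $1$ by $1+\theta$. Hence there are $O(|E|\theta^{-1}\log(1/\delta))$ raises per step.

Let $v_t$ be the resulting weights, and output
\[
 h_t=(1+6\theta)(v_t-\delta\one).
\]
After receiving $\ell_t$, set $v=v_t-\eta\ell_t\circ(v_t-\delta\one)$. Raises never decrease a weight, so the second condition in \eqref{eq:envelope} holds.

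\emph{The cost.} For the current offline point $y$, consider the potential
\[
 \Psi=\sum_ev_e+(1+\theta)\sum_ey_e\ln(2/v_e).
\]
It is nonnegative, and initially at most $2|E|$. Since $(1+\theta)\ln(1+q_e)\ge q_e$, a raise changes $\Psi$ by at most $q\cdot v-q\cdot y<0$. Passing from $y_{t-1}$ to $y_t$ increases it by at most $2\ln(2/\delta)\,d(y_{t-1},y_t)$.

The update after $\ell_t$ multiplies $v_e$ by at least $1-\eta\ell_{t,e}$, and $-\ln(1-\eta\ell_{t,e})\le(1+\theta)\eta\ell_{t,e}$ because $\eta\le\theta\le1/2$. So this update changes $\Psi$ by at most
\[
 -\eta\ell_t\cdot(v_t-\delta\one)+(1+\theta)^2\eta\,\ell_t\cdot y_t .
\]
Summing all changes gives
\[
 \sum_t\ell_t\cdot(v_t-\delta\one)\le(1+\theta)^2\loss(y)+\frac2\eta\bigl(\ln(2/\delta)\move(y)+|E|\bigr).
\]
Multiplication by $1+6\theta$ proves the bound on $H$.

\emph{The lists.} Fix $t$ and write $v=v_t$. The value of \eqref{eq:lp} is at least $1$. Hence there are at most $|E|$ points $y^i\in X$, with coefficients $\lambda_i\ge0$ summing to $1$, such that $\sum_i\lambda_iy^i\le v$. Call an option \emph{small} if $v_e<\delta/\theta=\theta/\nu$. We delete or modify some of the points so that
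\begin{equation}\label{eq:prune}
 \text{no $y^i$ selects a small option},\qquad
 \sum_i\lambda_i\ge1-\theta,\qquad
 \sum_i\lambda_iy^i\le(1+\theta)v .
\end{equation}
For $\nu=|E|$, delete the points that select a small option. Their coefficients sum to at most $|E|\theta/\nu=\theta$.

For a caching system with $\nu=2^{C+1}k$, call a content $s$ \emph{active} if $v_{(s,\emptyset)}<1/2$. Under the distribution $\lambda$, an active content is stored with probability greater than $1/2$. An allocation stores at most $k$ contents, so at most $2k$ contents are active. Delete the points that select a small option of an active content. Their coefficients sum to at most $2k\cdot2^C\theta/\nu=\theta$.

In the remaining points, replace each small option of an inactive content $s$ by $(s,\emptyset)$, which is not small, and adjust the slack bricks. The entry of $\sum_i\lambda_iy^i$ at $(s,\emptyset)$ grows by at most $2^C\theta/\nu\le\theta/2\le\theta v_{(s,\emptyset)}$. Slack options have loss zero and keep weight $1$ forever, so they are not small and satisfy the required bound automatically. This proves \eqref{eq:prune} in both cases.

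Now take $\lfloor(1+3\theta)L\lambda_i\rfloor$ copies of each $y^i$. This gives at least
\[
 (1+3\theta)(1-\theta)L-|E|\ge(1+\theta)L-|E|=L
\]
points. Let $Y_t$ consist of any $L$ of them. Its average vanishes on small options. Every other option has $v_e-\delta\ge(1-\theta)v_e$, and since $\theta\le1/9$,
\[
 \bar y_{t,e}\le(1+3\theta)(1+\theta)v_e\le(1+6\theta)(1-\theta)v_e\le h_{t,e}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Apply Lemma~\ref{lem:round} to the envelope of Lemma~\ref{lem:envelope}. Since $F\eta/\theta=\theta$,
\[
 \Ex\bigl[\loss(x)+\move(x)\bigr]\le(\mathrm e^\theta+\theta)H+F\le\mathrm e^{2\theta}H+F.
\]
The claimed inequality follows from $\mathrm e^{10\theta}\le1+\eps$, $1/\eta=O(F/\eps^2)$ and $\ln(2/\delta)=O(\log(2\nu/\eps))$.

Each step uses Theorem~\ref{thm:lp} polynomially many times. A vertex $q$ has encoding length polynomial in $|E|$, whatever $v$ is, so each update adds only polynomially many bits to the weights. The lists have $O(|E|/\eps)$ members, and the loops in Lemmas~\ref{lem:concentrate} and~\ref{lem:follow} have polynomially many iterations. Each group in Lemma~\ref{lem:zero} can be found by trying all multisets of at most $\Gamma$ integer vectors of maximum norm at most $2\Delta$. The number of these multisets depends only on $r$ and $\Delta$.
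\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:block} to the caching system, with losses
\[
 \ell_{t,(s,P)}=\frac1C\sum_{u:\,N(u)\cap P=\emptyset}\alpha^t_{u,s},
\]
and let $A_t$ be the allocation described by $x_t$. The first allocation needs at most $k$ fetches, and a change in one brick needs at most $C$. Hence
\[
 \miss(A)+\fetch(A)\le C\bigl(\loss(x)+\move(x)\bigr)+k.
\]
Describe $B_t$ by the point $y_t\in X$ in which the first $\kappa(c)-|B_t(c)|$ slack bricks of each cache $c$ have nonzero load. Then $C\loss(y)=\miss(B)$. Each fetch or eviction accounts for at most one changed content brick and one changed slack brick. There are no more evictions than fetches, so $\move(y)\le4\fetch(B)$. The theorem follows from $|E|=2^C|\Scal|+2k$, $k\le C|\Scal|$ and $\nu\le2^{C+1}CK$.
\end{proof}

The proof does not use the particular form of the miss cost. It works whenever, in each step, each content incurs a cost in $[0,1]$ determined by the set of caches that hold it. A normalized latency to the nearest copy is one example.

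\section{Consequences for paging and for other parameterizations}\label{sec:consequences}

For the deterministic bound we use the non-linear paging problem of Doron-Arad and Naor. There the sets of items that fit in the cache form an arbitrary downward-closed family containing all singletons, and the cost is the number of evictions. If every minimal set that does not fit has at most $w+1$ items, a deterministic $w$-competitive algorithm exists \cite[Theorem~1.2]{nonlinear}.

\begin{proof}[Proof of Corollary~\ref{cor:paging}]
For the randomized bound, turn each request into one unit of demand and apply Theorem~\ref{thm:main} with $\eps=1$. If $A_t$ does not serve $(u_t,s_t)$, place $s_t$ in a cache of $N(u_t)$ for this step only, displacing one content if necessary. This needs at most $\fetch(A)+2\miss(A)$ fetches in total. An offline paging schedule has no misses, so the bound follows.

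For the deterministic bound, identify users with equal neighborhoods, so that $U\le2^C$. Take the pairs $(u,s)$ as items, and say that a set of items fits if one allocation serves all of them. Such a set has at most $2^Ck$ items, so we may take $w=2^Ck$. Given a paging schedule $B$, keep each requested item until $B$ ceases to serve it. This is a non-linear paging schedule with at most $2^C\fetch(B)$ evictions. The algorithm of \cite{nonlinear} therefore inserts at most $4^Ck\fetch(B)$ items, up to an additive constant.

We maintain a point $x\in X$ whose allocation serves all items held by that algorithm. When it inserts $(u,s)$, choose $y\in X$ serving its new set of items, and apply Lemma~\ref{lem:repair} to the brick of $s$. Content $s$ is then placed as in $y$. Every other content is placed as in $x$ or as in $y$, and both choices serve its remaining items. Each insertion thus costs at most $C\Gamma$ fetches. The ratio is at most $C\Gamma4^Ck\le(2C)^{O(C)}K$.

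For the lower bounds, let all requests come from one user $u$ adjacent to a cache of capacity $K$. This is classical paging with cache size $\sum_{c\in N(u)}\kappa(c)$, which is at least $K$ and less than $|\Scal|$. The lower bounds of \cite{sleator,fiat} apply.
\end{proof}

The merging of caches with equal neighborhoods, used for the static problem in \cite{ganian,pinter}, also works online. Let $\vc(G)$ be the vertex-cover number of the network.

\begin{corollary}\label{cor:parameters}
There is a computable function $f$ such that, for $p=U$ and for $p=\vc(G)$, network paging with unit-size contents and unit fetch costs has randomized competitive ratio at most $f(p)\log(2k)$ and deterministic competitive ratio at most $f(p)k$.
\end{corollary}

\begin{proof}
Replace all caches with the same neighborhood by one cache with their total capacity. Taking unions turns an original schedule into a merged one without additional fetches. Conversely, a merged schedule can be carried out online by putting each fetched content in any free slot of the corresponding original caches. A cache outside a minimum vertex cover has all its neighbors in the cover. Hence at most $\vc(G)+2^{\vc(G)}$ caches remain, each of capacity at most $k$. Now apply Corollary~\ref{cor:paging}, and note that $\vc(G)\le U$.
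\end{proof}

A small number of caches is not enough if the fetch costs of different caches can be arbitrarily far apart. The proof uses a cheap cache to constrain an expensive one, an idea from the weighted server problem \cite{ricklin}.

\begin{proposition}\label{prop:weighted}
Let one user be adjacent to two caches of capacities $K$ and $K-1$, and let $|\Scal|=2K$. For every sufficiently large $K$ there is a number $W$ with the following property. If fetches into the two caches cost $W$ and $1$ respectively, then every randomized algorithm for network paging has competitive ratio $\Omega(K)$.
\end{proposition}

\begin{proof}
Choose a family $\Fcal$ of $2^J$ subsets of $\Scal$ of size $K$, with $|Y\setminus Y'|\ge K/4$ for distinct members. A greedy choice achieves $J=\Omega(K)$, because each chosen set excludes at most $\sum_{i<K/4}\binom Ki^2\le2^{1.7K}$ of the $\binom{2K}K$ candidates. Put $W=JK4^K$.

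To \emph{test} a $K$-set $Y$, make $W$ passes in which the $K$ contents outside $Y$ are requested in turn. A \emph{round} starts with $\Fcal'=\Fcal$ and has $J$ stages. Each stage discards a uniformly random half of $\Fcal'$ and then makes $K$ \emph{sweeps}. A sweep tests every $K$-set outside $\Fcal'$.

Offline, keep the final survivor of $\Fcal'$ in the first cache for the whole round. It meets the complement of every tested set, so each test needs at most $K-1$ cheap fetches. The round costs at most $KW+JK^24^K=2KW$.

Now consider a deterministic online algorithm. Suppose that its first cache holds a set $V\notin\Fcal'$ when a sweep begins. Then $V$ is contained in a tested set $Y$. This is clear if $|V|=K$. Otherwise $V$ has two supersets of size $K$ that differ by one exchange, and they cannot both belong to $\Fcal$. The algorithm must therefore make an expensive fetch during the sweep, or a cheap fetch in every pass of the test of $Y$. Either way it pays at least $W$.

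Let $V$ be the set in the first cache just before a stage. At most one $Y\in\Fcal$ has $|Y\setminus V|<K/8$. With probability at least $1/2$, no such set is in $\Fcal'$ after the halving. In that case the algorithm pays at least $KW/8$ to reach a member of $\Fcal'$, or at least $KW$ for the sweeps. Its expected cost per round is therefore at least $JKW/16$. Repeating independent rounds and applying Yao's principle gives the lower bound $J/32$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With unit-size contents and unit fetch costs, a network with a fixed number of caches has the same competitive ratios as a single cache, up to constant factors, however the service areas overlap. The miss cost of a changing offline placement can be matched within $1+\eps$, at a logarithmic price per offline fetch. Both results rest on the block structure that makes the static problem tractable, and the rounding procedure applies to other block systems as well.

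The main open question is the dependence on $C$ for randomized algorithms. Our factor $(2C)^{O(C)}$ is far above the lower bound $\Omega(C)$, and we do not know whether a ratio polynomial in $C$ and $\log K$ is possible. A second question concerns fetch costs that depend on the content. Proposition~\ref{prop:weighted} does not exclude a logarithmic ratio in that model, but our exchanges may move an expensive content in order to serve a cheap one.

\end{document}
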